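# The Last-Iterate Exponent of the Distributed Polyak Algorithm over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the network limits the convergence rate of the distributed random projection algorithm of You, Tempo and Xie. That algorithm solves a scenario problem by alternating row-stochastic averaging with Polyak steps of relaxation $\beta\in(0,2)$. We study the constraint violation of its $k$-th iterate, in the worst case over the dimension and over Lipschitz constraints with unit-norm selected sub-gradients on a bounded domain. If the self-weights are bounded below and the stepsizes are $O(1/k)$, we show that the decay exponent of this violation is
$$(1+o(1))\,\frac{\ln(2/\beta)}{2\ln\kappa}\qquad(\kappa\to\infty),$$
where $\kappa$ is the sector constant of the weighting matrix. The lower bound is constructed on every strongly connected graph with large $\kappa$, and holds for all stepsizes. On a directed cycle of $m$ nodes, the exponent therefore vanishes like $1/\ln m$. In contrast, feasibility problems have a graph-independent exponent if the weights are symmetric with diagonal at least $1/2$, or if the Polyak steps are relaxed exact projections.

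## I. Introduction

A scenario problem (SP) is a convex program whose constraints are sampled from those of a robust program [2]. You, Tempo and Xie [1] spread the samples over a network and gave two algorithms for the resulting problem. Their second algorithm departs from projected consensus [5] in two ways. It replaces the projection onto a local constraint by a Polyak step [3], [4], and it runs on any strongly connected directed graph with row-stochastic weights.

The analysis in [1] gives almost sure convergence and error bounds in which the graph affects only the constants. These bounds rely on the regularity constant of [4], which depends on the instance. We ask how far they can be improved to bounds for the actual iterates that are uniform over instances. For a single constraint on a single processor, the worst-case violation with $\beta=1$ is of order $k^{-1/4}$ [8]. One might expect the same exponent on a network, at the price of a larger constant. We show that this is false, in three steps.

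First, we check that neither departure is harmful alone. For feasibility problems, symmetric weights with diagonal at least $1/2$ give an exponent of at least $(2-\beta)/4$. Exact projections give at least $1/4$ on every strongly connected graph with self-loops.

Second, we show that the two departures are harmful together. For every weighting matrix with a large sector constant $\kappa$, we construct SPs whose violation at time $k$ is at least of order $k^{-\alpha}$, with $\alpha\approx\ln(2/\beta)/(2\ln\kappa)$. The constant $\kappa$ measures how far the matrix is from being reversible. It vanishes for symmetric weights, however small their spectral gap.

Third, we prove a matching upper bound, including the factor $\ln(2/\beta)/2$, for unit-norm sub-gradients, self-weights bounded below and stepsizes $O(1/k)$. The proof follows the variance of the iterates in a sliding time window.

As is usual for dimension-free lower bounds, the hard instance depends on $k$. Its dimension grows and its Slater margin shrinks with $k$, so there is no conflict with the convergence theorem of [1]. All results concern constraint violation, and we make no claim about the objective value.

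Section II sets up the problem, and Section III treats the two benign cases. Sections IV and V contain the lower and upper bounds. Section VI specializes them to cycles, and Section VII concludes.

**Notation:** We write $f_+=\max\{f,0\}$, and $\Pi_\Theta$ is the Euclidean projection onto $\Theta$. A prime denotes transposition, and $\preceq$ is the entrywise order. Complex inner products are linear in the first argument. Constants $C$ may depend on the weighting matrix, the local sample sizes and the fixed parameters. They never depend on $k$, the dimension or the constraints.

## II. Scenario Problems and the Distributed Polyak Algorithm

### A. The Algorithm and Its Worst-case Violation

Node $j\in\{1,\dots,m\}$ holds the convex functions $f_{ji}=f(\cdot,q^{(ji)}):\mathbb R^n\to\mathbb R$, $i\le n_j$. The SP is
$$\min_{\theta\in\Theta}c'\theta\quad\text{subject to}\quad f_{ji}(\theta)\le0\ \text{ for all }j,i .$$
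The weighting matrix $A=[a_{ji}]$ is row-stochastic and irreducible, and $a=\min_j a_{jj}$. Algorithm 2 of [1] starts from $\theta_j^0=0$ and iterates
$$x_j^k=\sum_i a_{ji}\theta_i^k,\qquad v_j^k=x_j^k-\zeta^kc,\qquad \theta_j^{k+1}=\Pi_\Theta(v_j^k-g_j^k).\tag{1}$$
Here $\zeta^k\ge0$ is a deterministic stepsize and
$$g_j^k=\beta\,\frac{f_{jw}(v_j^k)_+}{\|d_{jw}(v_j^k)\|^2}\,d_{jw}(v_j^k).$$
The indices $w=w_j^k$ are independent and uniform on $\{1,\dots,n_j\}$, and $d_{ji}(\cdot)$ is a fixed selection of sub-gradients. We set $g_j^k=0$ if the drawn constraint is satisfied. Feasibility problems correspond to $\zeta^k\equiv0$.

**Assumption 1 (Normalization).** The set $\Theta$ is closed and convex, contains $0$ and lies in the unit ball, and $\|c\|\le1$. Some $\theta^*\in\Theta$ satisfies all constraints strictly. Each $f_{ji}$ is $1$-Lipschitz, and $\|d_{ji}(\theta)\|\ge\sigma$ whenever $f_{ji}(\theta)>0$, where $\sigma\in(0,1]$ is fixed.

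Maxima of affine functions with unit normals satisfy the last condition with $\sigma=1$, provided an active normal is selected.

**Definition 1 (Last-iterate exponent).** Let $\Delta^k=\max_{j,l,i}f_{li}(\theta_j^k)_+$. Fix $A,\beta,\sigma,\{n_j\}$ and $\{\zeta^k\}$. Let $\bar\Delta^k$ be the supremum of $\mathbb E\Delta^k$ over all dimensions and all instances satisfying Assumption 1, and put
$$\alpha^*(A)=\liminf_{k\to\infty}\frac{\ln(1/\bar\Delta^k)}{\ln k}.$$

**Example 1 (Necessity of $\sigma>0$).** Take $m=2$, $a_{ji}=1/2$, $\beta=1$, $c=0$, and the unit ball of $\mathbb R^3$ as $\Theta$. Given $k\ge2$, let the two nodes hold
$$f_1(z)=\max\{\tfrac14-z_1,\ 3\cdot2^{-k}(\tfrac14-z_2)\},\qquad f_2(z)=(z_2-z_3)/\sqrt2 .$$
Then $v_j^t=(\frac14(1-2^{-t}),0,0)$ for $t\le k-1$. The second piece of $f_1$ first becomes active at $t=k-1$, which gives $f_2(\theta_1^k)=1/(4\sqrt2)$. Thus no uniform rate exists without a lower bound on the sub-gradient norms.

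### B. The Sector Constant

Let $\pi$ be the positive probability vector with $\pi'A=\pi'$, and let $L=I-A$. Stacked vectors $x=(x_1,\dots,x_m)$ carry the inner product $\langle x,y\rangle=\sum_j\pi_jx_j'y_j$, and $A$ acts on them blockwise. Define
$$\mathcal E(x)=\langle Lx,x\rangle=\tfrac12\sum_{j,i}\pi_ja_{ji}\|x_j-x_i\|^2,$$
$$W(x)=\|x\|^2-\|Ax\|^2=2\mathcal E(x)-\|Lx\|^2 .$$
The following quantity is standard for non-symmetric Dirichlet forms [11].

**Definition 2 (Sector constant).** Put $\kappa=0$ if $m=1$, and otherwise
$$\kappa=\max\left\{\frac{|\operatorname{Im}\langle Ly,y\rangle|}{\operatorname{Re}\langle Ly,y\rangle}:\ y\in\mathbb C^m\text{ non-constant}\right\}.$$

The maximum exists because the ratio is unchanged by scaling and by adding constants. Moreover, $\kappa=0$ exactly when $A$ is self-adjoint for this inner product, which includes all symmetric weights.

**Lemma 1 (Sector estimates).**

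(a) $\|Lx\|^2\le2(1-a)\mathcal E(x)$, and hence $W(x)\ge2a\mathcal E(x)\ge a\|Lx\|^2$.

(b) If $a>0$, then $2\langle Lx,Ay\rangle\le\frac{3+\kappa}{a}\sqrt{W(x)W(y)}$.

*Proof.* For (a), apply the Cauchy–Schwarz inequality to $(Lx)_j=\sum_{i\ne j}a_{ji}(x_j-x_i)$.

For (b), Definition 2 applied to each coordinate of $x+\mathrm iy$ gives
$$|\langle Lx,y\rangle-\langle Ly,x\rangle|\le\kappa(\mathcal E(x)+\mathcal E(y)).$$
Rescaling $x$ and $y$ improves the right side to $2\kappa\sqrt{\mathcal E(x)\mathcal E(y)}$. Adding the Cauchy–Schwarz bound for the symmetric part yields $|\langle Lx,y\rangle|\le(1+\kappa)\sqrt{\mathcal E(x)\mathcal E(y)}$. Now write $Ay=y-Ly$ and use (a). ∎

### C. One-step Inequalities

Put
$$\gamma=\beta(2-\beta)\le1,\qquad N=\frac{2}{\sigma(2-\beta)}>1 .$$
Let $F(y)$ be the vector with entries $\sqrt{\pi_j/n_j}\,f_{ji}(y_j)_+$. Let $R(y)$ be obtained by dividing each nonzero entry by $\|d_{ji}(y_j)\|$. Then $0\preceq F\preceq R$, and $F$ is $1$-Lipschitz with convex entries. With $p^s=v^s-g^s-\theta^{s+1}$, define
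$$D_s=\mathbb E\big[W(\theta^s)+\gamma\|R(v^s)\|^2+\|p^s\|^2\big].$$
Let $\mathbb E_s$ denote expectation conditional on the draws made before time $s$.

**Lemma 2 (Basic inequalities).** Let the stacked vector $y$ be determined by the draws before time $s$. Then
$$\|x^s-y\|^2=\|\theta^s-y\|^2-W(\theta^s)+2\langle L\theta^s,y\rangle,\tag{2}$$
$$\mathbb E_s\|v^s-g^s-y\|^2\le\|v^s-y\|^2-\gamma\|R(v^s)\|^2+N\gamma R(v^s)'F(y),\tag{3}$$
$$\|\theta^{s+1}-y\|^2\le\|v^s-g^s-y\|^2-\|p^s\|^2\quad\text{if }y\in\Theta^m.\tag{4}$$
On any time interval $I$ where $\zeta^s\le1$,
$$\sum_{s\in I}D_s\le4+5\sum_{s\in I}\zeta^s.\tag{5}$$
Finally, if $a>0$, then
$$\mathbb E\Delta^k\le C(\sqrt{D_k}+\zeta^k).\tag{6}$$

*Proof.* Identity (2) follows by expanding $x^s=\theta^s-L\theta^s$, and (4) is the projection inequality.

For (3), consider a violated constraint $f$ at $v$, with sub-gradient $d$, and put $r=f(v)/\|d\|$. Its step $g$ satisfies $\|g\|=\beta r$ and
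$$g'(v-y)\ge\beta r\,\frac{f(v)-f(y)_+}{\|d\|}\ge\beta r^2-\frac\beta\sigma rf(y)_+ .$$
Expand the square, average over the draws and nodes, and use $2\beta/\sigma=N\gamma$.

For (5), take $y=(\theta^*,\dots,\theta^*)$, so that the last terms of (2) and (3) vanish. The shift by $\zeta^sc$ adds at most $5\zeta^s$ to the squared distance. Summing over $I$ proves the claim.

For (6), note that
$$f_{li}(\theta_j^k)\le f_{li}(v_l^k)+\zeta^k+\max_{j_1,j_2}\|\theta^k_{j_1}-\theta^k_{j_2}\|.$$
The first term is at most $C\|R(v^k)\|$. The last is at most $C\sqrt{W(\theta^k)}$, by irreducibility and Lemma 1(a). ∎

If $\zeta^k\equiv0$ and $a>0$, then (5), (6) and convexity show that the running average of each node has expected violation $O(k^{-1/2})$, whatever the graph.

## III. Undirected Graphs and Exact Projections

This section records two benchmarks. The first adapts the weighting technique of Zamani and Glineur [7].

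**Proposition 1 (Reversible weights).** Suppose that Assumption 1 holds, $\zeta^k\equiv0$, $\kappa=0$ and $a\ge1/2$. Then $\alpha^*(A)\ge\sigma(2-\beta)/4$.

*Proof.* The matrix $A$ is self-adjoint with spectrum in $[0,1]$, where $0\le2\lambda(1-\lambda)\le1-\lambda^2$. Hence $2\langle Lx,Ay\rangle\le\sqrt{W(x)W(y)}$.

Put $\phi_s^2=\gamma\mathbb E\|R(x^s)\|^2$ and $\psi_s^2=\mathbb EW(\theta^s)$, so that $\psi_0=0$. For $t\le s$, (2)–(4) give
$$\mathbb E\|x^{s+1}-x^t\|^2-\mathbb E\|x^s-x^t\|^2\le-\phi_s^2-\psi_{s+1}^2+N(\phi_s\phi_t+\psi_{s+1}\psi_t).$$
With $\theta^*$ in place of $x^t$, the same holds without the last term. The left side is affine in the reference point, so these inequalities can be averaged.

Fix $0<\alpha<1/(2N)$, and let $\omega_t=(k+1-t)^{-\alpha}$ for $-1\le t\le k$. Use the reference points
$$z^s=\omega_s^{-1}\Big(\omega_{-1}\theta^*+\sum_{t=0}^s(\omega_t-\omega_{t-1})x^t\Big).$$
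They satisfy $\omega_s(x^s-z^s)=\omega_{s-1}(x^s-z^{s-1})$. Multiplying by $\omega_s^2$ and telescoping gives
$$\Sigma:=\sum_{s=0}^k\omega_s^2(\phi_s^2+\psi_{s+1}^2)\le\omega_{-1}^2+N\sum_{t=0}^k(\omega_t-\omega_{t-1})\sum_{s=t}^k\omega_s(\phi_s\phi_t+\psi_{s+1}\psi_t).$$
We have $\omega_t-\omega_{t-1}\le\alpha\omega_{t-1}/(k+1-t)$. By Hardy's inequality, taking running averages has $\ell^2$ norm at most $2$, so the last term is at most $2N\alpha\Sigma$. Thus $\Sigma=O(k^{-2\alpha})$. The proof of (6) gives $\mathbb E\Delta^k\le C(\phi_k+\psi_k)=O(k^{-\alpha})$. ∎

**Proposition 2 (Exact projections).** Suppose that Assumption 1 holds, $\zeta^k\equiv0$ and $a>0$. If each $(f_{ji})_+$ is the distance to $\{f_{ji}\le0\}$, then $\mathbb E\Delta^k\le Ck^{-1/4}$.

*Proof.* Let $k\ge4$. By (5), some $t\le k/2$ has $D_t\le8/k$. Start a second trajectory at $\tilde\theta^t=\theta^t$, and let it use the draws $w^{s+1}$ at time $s$. Then $\tilde\theta^s$ has the law of $\theta^s$, and the same map is applied to $\theta^{s+1}$ and $\tilde\theta^s$.

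Projections are firmly nonexpansive. Hence this map decreases the squared distance between the two points by at least
$$W(\theta^{s+1}-\tilde\theta^s)+\gamma\beta^{-2}\|g^{s+1}-\tilde g^s\|^2+\|p^{s+1}-\tilde p^s\|^2 .$$
By the triangle inequality, the expectation of this quantity is at least $(\sqrt{D_{s+1}}-\sqrt{D_s})^2$. Therefore
$$\sum_{s\ge t}(\sqrt{D_{s+1}}-\sqrt{D_s})^2\le\mathbb E\|\theta^{t+1}-\theta^t\|^2\le CD_t\le C/k .$$
By (5), some $s\in[k-\sqrt k,k]$ has $D_s\le4/\sqrt k$. The Cauchy–Schwarz inequality between times $s$ and $k$ gives $\sqrt{D_k}\le Ck^{-1/4}$, and (6) applies. ∎

## IV. A Lower Bound for Directed Graphs

### A. Slow Convergence of the Iterates

**Theorem 1 (Lower bound).** For every $\beta\in(0,2)$ and $\epsilon>0$ there is $\kappa_0$ with the following property. Let $A$ be any irreducible row-stochastic matrix with $\kappa\ge\kappa_0$, and put
$$\alpha=(1+\epsilon)\frac{\ln(2/\beta)}{2\ln\kappa}.$$
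There is $c_0=c_0(A,\beta,\epsilon)>0$ such that, for each $k\ge1$, some SP has the following properties.

(a) It satisfies Assumption 1 with $\sigma=1$, its dimension is at most $m(k+2)+1$, and node $j$ holds one piecewise affine constraint $f_j$.

(b) For all stepsizes and all selections of sub-gradients, $f_j(x_j^k)\ge c_0k^{-\alpha}$ for every $j$. In particular, $\Delta^k\ge c_0k^{-\alpha}$.

**Remark 1.** Repeating each constraint extends the theorem to any sample sizes $n_j$. The instance can also arise from i.i.d. sampling. Let $q$ be uniform on $(0,m]$ and $f(\cdot,q)=f_{\lceil q\rceil}$. The required allocation has probability $m^{-\sum_jn_j}$, which does not depend on $k$. The same exponent thus holds in expectation over the samples, with a smaller constant.

### B. Proof of Theorem 1

We first prescribe a trajectory and then fit constraints to it, as in performance estimation [13]. Lemma 3 says when this is possible. Lemma 4 supplies a common motion of the nodes that fails to fit only because of an odd term. Lemma 5 shows that a directed graph can cancel this term at almost no cost.

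**Lemma 3 (Interpolation).** Let vectors $v^s,g^s$, $0\le s\le k$, satisfy
$$\langle g^s,v^s\rangle>\|g^s\|^2/\beta,\qquad\langle g^s,v^t\rangle\le\|g^s\|\|g^t\|/\beta\quad(s\ne t).\tag{7}$$
Define
$$f(\theta)=\max_s\big\{\|g^s\|/\beta+\langle g^s/\|g^s\|,\theta-v^s\rangle\big\}.$$
Then $f(0)<0$. Moreover, $f$ is differentiable at each $v^t$, its value there is $\|g^t\|/\beta$, and its Polyak step there is $g^t$.

*Proof.* The first condition says that $g^s\neq0$ and that every piece is negative at $0$. For $s\ne t$, piece $s$ at $v^t$ is therefore strictly smaller than $\langle g^s,v^t\rangle/\|g^s\|\le\|g^t\|/\beta$. So piece $t$ is the only active one. ∎

**Lemma 4 (A multiscale kernel).** Let $0<\alpha\le1/4$, $0<b<1$, $S=1/(1-b)$ and $\Lambda=b^{-1/(2\alpha)}$. Define
$$\rho(\tau)=2\alpha S\int_1^\Lambda\lambda^{-2\alpha-1}e^{-\lambda^2\tau^2}d\lambda,\qquad M(\tau)=e^{-\tau/2}\big(\rho(\tau)+\dot\rho(\tau)/\alpha\big).$$
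Then $\rho(0)=M(0)=1$, and $M$ is bounded and Lipschitz. There is a positive measure $\mu$ on $\mathbb R$, with finite second moment and mass $|\mu|\le5\Lambda/\alpha$, such that
$$M(\tau)+\int\sin(\nu\tau)\,d\mu(\nu)\le S\quad\text{for all }\tau.\tag{8}$$

*Proof.* The weights in $\rho$ integrate to $S(1-b)=1$, and $\dot\rho(0)=0$. Since $\tau\partial_\tau$ and $\lambda\partial_\lambda$ agree on $e^{-\lambda^2\tau^2}$, integration by parts gives
$$\rho-\tau\dot\rho/(2\alpha)=S\big(e^{-\tau^2}-be^{-\Lambda^2\tau^2}\big).$$
Using $\tau\dot\rho\le0$ and $|\tanh z|\le|z|$, we bound the even part of $M$ by
$$\cosh(\tau/2)\rho-\sinh(\tau/2)\dot\rho/\alpha\le\cosh(\tau/2)\big(\rho-\tau\dot\rho/(2\alpha)\big)\le S\cosh(\tau/2)e^{-\tau^2}\le S .$$

It remains to represent the odd part. For $\lambda\ge1$, the function $\varphi_\lambda(\tau)=e^{-\tau/2-\lambda^2\tau^2}$ is a translate of $e^{1/(16\lambda^2)}e^{-\lambda^2\tau^2}$. Its Fourier density thus has modulus at most twice the centered normal density of variance $2\lambda^2$. The function $M$ is an average, over $\lambda\in[1,\Lambda]$, of
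$$\big(1+\tfrac1{2\alpha}\big)\varphi_\lambda+\tfrac1\alpha\dot\varphi_\lambda .$$
Hence $M(\tau)=\int e^{\mathrm i\nu\tau}\hat M(\nu)d\nu$, where $\hat M$ has Gaussian tails and
$$\int|\hat M|\le2\big(1+\tfrac1{2\alpha}+\tfrac{\sqrt2\Lambda}\alpha\big)\le5\Lambda/\alpha .$$
In particular, $M$ is bounded and Lipschitz. As $M$ is real, its odd part is $-\int\sin(\nu\tau)\operatorname{Im}\hat M(\nu)d\nu$. Let $\mu$ have density $(\operatorname{Im}\hat M(\nu))_++(-\operatorname{Im}\hat M(-\nu))_+$. Then the left side of (8) is exactly the even part of $M$. ∎

**Lemma 5 (A rotating disagreement).** If $\kappa>0$, there are $Y_1,\dots,Y_m\in\mathbb C^2$ such that, for every $j$,
$$-\langle(LY)_j,(AY)_j\rangle=\|(LY)_j\|^2/\beta-\mathrm i+\epsilon_j,\qquad|\epsilon_j|\le(4+2/\beta)/\kappa .$$

*Proof.* Take a maximizer $y$ in Definition 2. After scaling and possibly conjugating it, $\langle Ly,y\rangle=1/\kappa+\mathrm i$. Lemma 1(a) gives $\|Ly\|^2\le2/\kappa$. Put
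$$z_j=-(Ly)_j\overline{(Ay)_j}-|(Ly)_j|^2/\beta .$$
The $\pi$-mean of $z$ is $z_*=-\langle Ly,y\rangle+(1-1/\beta)\|Ly\|^2$, so $|z_*+\mathrm i|\le(3+2/\beta)/\kappa$.

The second coordinate of $Y$ equalizes the $z_j$. By irreducibility, the range of $L$ consists of all vectors of $\pi$-mean zero. Choose $u$ with $Lu=z-z_*\mathbf 1$, and let $Y_j=(y_j,\ \lambda+u_j/\lambda)$ with $\lambda>0$. As $\lambda\to\infty$,
$$-\langle(LY)_j,(AY)_j\rangle-\|(LY)_j\|^2/\beta\ \longrightarrow\ z_j-(z_j-z_*)=z_*$$
for every $j$. A sufficiently large $\lambda$ proves the lemma. ∎

*Proof of Theorem 1.* Put $b=(\beta/2)^{1+\epsilon/2}$ and $S=1/(1-b)$. Since $b<\beta/2$, we can fix $G>0$, depending only on $\beta$ and $\epsilon$, with $GS<2/\beta<1+G$.

For large $\kappa$ we have $\alpha\le1/4$, so Lemmas 4 and 5 apply, with $\Lambda=\kappa^{(1+\epsilon/2)/(1+\epsilon)}$. The number
$$\eta=G|\mu|(4+2/\beta)/\kappa$$
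is at most a constant times $\Lambda\ln\kappa/\kappa$, which tends to zero. Choose $\kappa_0$ so that
$$GS+\eta<2/\beta<1+G-\eta.\tag{9}$$

The kernel $\rho$ is the characteristic function of a mixture of centered normal laws. Let $\xi(\tau)$ be the function $\nu\mapsto e^{\mathrm i\nu\tau}$ in $L^2$ of that mixture, and let $\chi(\tau)$ be the same function in $L^2(\mu)$. Both curves are bounded and Lipschitz, and
$$\langle\xi(\tau_1),\xi(\tau_2)\rangle=\rho(\tau_1-\tau_2),\qquad\langle\chi(\tau_1),\chi(\tau_2)\rangle=\int e^{\mathrm i\nu(\tau_1-\tau_2)}d\mu .$$
We regard complex spaces as real ones by taking real parts of inner products.

Let $U>1$ be a large number, to be chosen independently of $k$. For $0\le t\le k+1$, put
$$u_t=U+k+1-t,\quad r_t=u_t^{\alpha-1/2},\quad\tilde r_t=U^{-1/8}(1-U^{-1/4})^t,\quad h_t=(r_t^2+\tilde r_t^2)^{1/2}.$$
With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{k+1}$, define the orthogonal sum
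$$\theta_j^t=h_t\mathbf e_t\ \oplus\ \sqrt{G/\alpha}\,u_t^\alpha\,\xi(\ln u_t)\ \oplus\ \sqrt G\,U^{1/8}\tilde r_t\ \oplus\ 1_{\{t\ge1\}}\sqrt G\,r_t\,Y_j\otimes\chi(\ln u_t).\tag{10}$$
Only the fourth component depends on $j$, and all nodes agree at $t=0$. Set
$$v^s=A\theta^s,\qquad g^s=v^s-\theta^{s+1}\qquad(0\le s\le k).$$

*Claim 1: For large $U$, the vectors $v_j^s,g_j^s$ satisfy (7) at every node $j$.*

Below, $o(\cdot)$ refers to $U\to\infty$ and is uniform in $j,s,t,k$. Write $\tau=\ln u_s-\ln u_t$, and note that $h_{s+1}/h_s=1+o(1)$. We compute the contribution of each component of (10).

1. The first contributes $(2+o(1))h_s^2$ to $\|g_j^s\|^2$. Its contribution to $\langle g_j^s,v_j^t\rangle$ is $h_s^2$ if $t=s$, and is non-positive otherwise.

2. The second component of $g_j^s$ has norm $O(u_s^{\alpha-1})=o(h_s)$. Its contribution to the inner product is
$$\frac G\alpha u_t^\alpha\Big[u^\alpha\rho(\ln u-\ln u_t)\Big]_{u=u_s-1}^{u=u_s}=Gr_t\int_{u_s-1}^{u_s}u^{\alpha-1/2}M(\ln u-\ln u_t)\,du .$$
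Since $M$ is bounded and Lipschitz, this equals $Gr_sr_t(M(\tau)+o(1))$.

3. The third component of $g_j^s$ is $\sqrt G\,U^{-1/8}\tilde r_s=o(h_s)$. It contributes exactly $G\tilde r_s\tilde r_t$ to the inner product.

4. The fourth components of $g_j^s$ and $v_j^t$ are, respectively,
$$-\sqrt G\,r_s(LY)_j\otimes\chi(\ln u_s)+o(h_s),\qquad\sqrt G\,r_t(AY)_j\otimes\chi(\ln u_t)+o(h_t).$$
For positive times this follows from the Lipschitz continuity of $\chi$. At time zero it holds because $r_0\le U^{-1/4}=o(h_0)$. Put $P_j=G|\mu|\|(LY)_j\|^2$. The contribution to $\|g_j^s\|^2$ is $P_jr_s^2+o(h_s^2)$. By Lemma 5, the contribution to the inner product differs from
$$Gr_sr_t\Big(\frac{\|(LY)_j\|^2}\beta\int\cos(\nu\tau)d\mu+\int\sin(\nu\tau)d\mu\Big)$$
by at most $\eta r_sr_t+o(h_sh_t)$.

Add these contributions, and use $M(0)=1$, (8), $S\ge1$ and $r_sr_t+\tilde r_s\tilde r_t\le h_sh_t$. The result is
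$$\|g_j^s\|^2=(2+o(1))h_s^2+P_jr_s^2,$$
$$\langle g_j^s,v_j^s\rangle\ge(1+G-\eta-o(1))h_s^2+P_jr_s^2/\beta,$$
$$\langle g_j^s,v_j^t\rangle\le(GS+\eta+o(1))h_sh_t+P_jr_sr_t/\beta\qquad(s\ne t).$$
The first relation and the Cauchy–Schwarz inequality give
$$\|g_j^s\|\|g_j^t\|\ge(2-o(1))h_sh_t+P_jr_sr_t .$$
Claim 1 now follows from (9). Fix $U$ so that it holds and so that $\|g_j^s\|\ge h_s$.

*Claim 2: After translation and scaling, (10) is a trajectory of (1) with the asserted violation.*

Work in the real span of the vectors $\theta_j^t$, which has dimension at most $m(k+2)$. Lemma 3 provides constraints $f_j$ with unit normals and with the origin as a common Slater point. Their Polyak steps reproduce (10), and
$$f_j(v_j^k)\ge h_k/\beta\ge(U+1)^{\alpha-1/2}/\beta .$$

All vectors in (10) have norm at most $C_1k^\alpha$, with $C_1$ independent of $k$. Translate the common starting point to zero, and divide both the variables and the function values by $4C_1k^\alpha$. This preserves the unit normals and the recursion. The trajectory and the Slater point now lie in the ball $\mathcal B$ of radius $1/2$, and $f_j(v_j^k)\ge c_0k^{-\alpha}$.

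Finally, append one coordinate on which no constraint depends. Let $c$ be its unit vector and $\Theta=\mathcal B\times[0,\frac12]$. Up to time $k$, the stepsizes and the projection affect only this coordinate, so $f_j(x_j^k)\ge c_0k^{-\alpha}$. By convexity, $f_j(\theta_i^k)\ge f_j(x_j^k)$ for some $i$, which gives the bound on $\Delta^k$. ∎

## V. A Matching Upper Bound

### A. Convergence Rate of the Iterates

**Theorem 2 (Upper bound).** Suppose that Assumption 1 holds and $a>0$. For an integer $J>17N$, put
$$K=\Big\lceil\frac{3+\kappa}a+N\Big\rceil,\qquad B=6KJ^3,\qquad\varrho=1-\frac1N+\frac{17}J,\qquad\alpha_J=\frac{\ln(1/\varrho)}{2\ln B}.$$
Then, for all $k\ge1$,
$$\mathbb E\Delta^k\le C\Big(\frac1k+\sup_{s\ge k/2}\zeta^s\Big)^{\alpha_J}.$$

**Corollary 1 (Sharp exponent).** Fix $\beta$ and a positive lower bound on $a$. If $\sigma=1$ and $\zeta^k=O(1/k)$, then
$$\alpha^*(A)=(1+o(1))\frac{\ln(2/\beta)}{2\ln\kappa}\qquad(\kappa\to\infty),$$
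uniformly in $A$ and the sample sizes. For any fixed $\sigma\in(0,1]$ and $\zeta^k=O(k^{-p})$ with fixed $p\in(0,1]$, the exponent is still of exact order $1/\ln\kappa$ as $\kappa\to\infty$.

*Proof.* Theorem 1 and Remark 1 bound $\alpha^*$ from above. Theorem 2 gives $\alpha^*\ge p\alpha_J$, with $p=1$ in the first case. For $J=\lceil\ln\kappa\rceil$ we have $\ln B=(1+o(1))\ln\kappa$ and $\varrho\to1-1/N$. This limit equals $\beta/2$ when $\sigma=1$. ∎

The sharp case includes the stepsizes $2/k$ used in the experiments of [1].

### B. Proof of Theorem 2

The proof has three parts. Lemma 6 bounds the distance travelled in $H$ steps, using an earlier iterate as the reference point as in [6]. This is the only place where $\kappa$ enters. Lemma 7 controls the variance in a sliding window. Lemma 8 combines them to show that the sum of the $D_s$ cannot concentrate in a short interval.

Write $\zeta=\sup_{s\ge k/2}\zeta^s$. All times below are at least $k/2$.

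**Lemma 6 (Displacement).** For integers $0\le h<H$,
$$\mathbb E\|\theta^{t+h}-x^t\|^2\le3K\sum_{s=t}^{t+H-1}(D_s+D_t+H\zeta^2).$$

*Proof.* Let $y_s=\mathbb E\|\theta^s-x^t\|^2$, so that $y_t\le D_t/a\le KD_t$. Apply (2)–(4) with the reference point $x^t=A\theta^t\in\Theta^m$. The expected last term of (2) is at most $\frac{3+\kappa}{2a}(D_s+D_t)$, by Lemma 1(b). Next,
$$\|v^s-x^t\|^2\le(1+1/H)\|x^s-x^t\|^2+2H\zeta^2 .$$
Since $\|F(x^t)\|\le\|R(v^t)\|+\zeta$, the expected last term of (3) is at most $N(D_s+D_t+\zeta^2)$. Together,
$$y_{s+1}\le(1+1/H)y_s+K(D_s+D_t+H\zeta^2).$$
Iterate this and use $(1+1/H)^H\le3$. ∎

Now fix $t$ and $H$, and let $h$ be uniform on $\{0,\dots,H-1\}$ and independent of the algorithm. The expectation $\mathbb E_t$ also averages over $h$. Define
$$\operatorname{Var}X=\mathbb E\|X-\mathbb E_tX\|^2,\qquad V_s=\operatorname{Var}\theta^{s+h}\quad(s\ge t).$$

**Lemma 7 (Sliding variance).** For $0<\delta\le1$,
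$$V_{s+1}\le(1+\delta)V_s-\frac1H\sum_{i=s}^{s+H-1}D_i+N\Big(\frac1H\sum_{i=s}^{s+H-1}\sqrt{D_i}\Big)^2+\frac{2\zeta^2}\delta .$$

*Proof.* Omit the time index $s+h$, and write $\theta^+$ for the next iterate. Let $X_1$ be a linear image of $\theta$ with $\|X_1\|^2=W(\theta)$. Put $X_2=\sqrt\gamma R(v)$, $X_3=p$ and $X=(X_1,X_2,X_3)$.

The averaging step and the shift give
$$\operatorname{Var}x=V_s-\operatorname{Var}X_1,\qquad\operatorname{Var}v\le(\sqrt{\operatorname{Var}x}+\zeta)^2\le\operatorname{Var}x+\delta V_s+2\zeta^2/\delta .$$
For the Polyak step, apply (3) for each value of $h$ with $y=\mathbb E_tv$. Jensen's inequality gives $F(y)\preceq\mathbb E_tR(v)$, and therefore
$$\operatorname{Var}(v-g)\le\mathbb E\|v-g-y\|^2\le\operatorname{Var}v-\mathbb E\|X_2\|^2+N\mathbb E\|\mathbb E_tX_2\|^2 .$$
Firm nonexpansiveness of the projection, applied to two conditionally independent copies, gives
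$$\operatorname{Var}\theta^+\le\operatorname{Var}(v-g)-\operatorname{Var}X_3 .$$
Since $\operatorname{Var}X_i=\mathbb E\|X_i\|^2-\mathbb E\|\mathbb E_tX_i\|^2$ and $N\ge1$, these relations imply
$$V_{s+1}\le(1+\delta)V_s-\mathbb E\|X\|^2+N\mathbb E\|\mathbb E_tX\|^2+2\zeta^2/\delta .$$
Finally, $\mathbb E\|X\|^2$ is the window average of $D_i$. By the Minkowski and Jensen inequalities, $(\mathbb E\|\mathbb E_tX\|^2)^{1/2}$ is at most the window average of $\sqrt{D_i}$. ∎

**Lemma 8 (Decay across scales).** Let $Q(\ell)=\sum_{|s-k|\le\ell}D_s$. For every positive integer $\ell$ with $B\ell\le k/2$,
$$Q(\ell)\le\varrho\,Q(B\ell)+10J(B\ell\zeta)^2 .$$

*Proof.* Put $H=3J^2\ell$ and $T=KJH$, so that $2T=B\ell$. Write $Q=Q(\ell)$, $\bar Q=Q(B\ell)$ and $Z=\{i:|i-k|\le\ell\}$.

For any starting time $t$ we have $V_t\le\mathbb E\|\theta^{t+h}-x^t\|^2$. Averaging Lemma 6 over $t\in\{k-2T,\dots,k-T-1\}$, we find such a $t$ with
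$$V_t\le3K(2H\bar Q/T+H^2\zeta^2)\le6\bar Q/J+T^2\zeta^2.\tag{11}$$

Let $\omega_i=J$ on $Z$ and $\omega_i=1$ elsewhere. Since $|Z|\le3\ell$, the average of $\omega_i$ over any window of length $H$ is at most $1+1/J$. By the Cauchy–Schwarz inequality,
$$\Big(\frac1H\sum_i\sqrt{D_i}\Big)^2\le\Big(1+\frac1J\Big)\frac1H\sum_i\frac{D_i}{\omega_i}.$$
In Lemma 7, the coefficient of $D_i/H$ is thus at most $N-1+N/J$ outside $Z$, and at most $-(1-2N/J)<0$ on $Z$.

Iterate Lemma 7 for $s=t,\dots,k+\ell$ with $\delta=1/(3TJ)$. There are at most $3T$ steps, so the accumulated factors lie in $[1,1+2/J]$. Each index in $Z$ occurs in exactly $H$ windows. Every other index that occurs lies within $2T$ of $k$ and occurs in at most $H$ windows. As the final variance is non-negative,
$$\Big(1-\frac{2N}J\Big)Q\le\Big(1+\frac2J\Big)\Big[V_t+\Big(N-1+\frac NJ\Big)(\bar Q-Q)+18JT^2\zeta^2\Big].$$
Insert (11), and use $(1+2/J)(N-1+N/J)\le N-1+3N/J$. This gives
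$$NQ\le(N-1)\bar Q+\frac{5N+12}J\,\bar Q+38JT^2\zeta^2 .$$
Divide by $N\ge1$ and substitute $T=B\ell/2$. ∎

*Proof of Theorem 2.* Let $\Omega=\min\{k/2,1/\zeta\}$. Since $\Delta^k\le2$, we may assume $\Omega\ge1$. Put $r=\lfloor\log_B\Omega\rfloor$. Then (5) gives $Q(B^r)\le19$.

Apply Lemma 8 at $\ell=1,B,\dots,B^{r-1}$. Using $\zeta\le B^{-r}$ and $1/\varrho\le J$, we obtain
$$D_k\le Q(1)\le\varrho^r\Big(19+10J\sum_{i=1}^r\varrho^{-i}B^{-2(i-1)}\Big)\le(19+20J^2)\varrho^r .$$
Also $\varrho^r\le J\Omega^{-2\alpha_J}$ and $\alpha_J\le1/2$. The theorem follows from (6). ∎

### C. Comparisons with Earlier Results

(a) The closest result is that of Zamani and Glineur [8], who found the tight last-iterate order $k^{-1/4}$ for Polyak's method on one function. Theorem 1 gives arbitrarily small exponents. By Proposition 1, this is impossible under Assumption 1 with $\sigma=1$ and fixed $\beta$ on a single processor, even with many randomly drawn constraints.

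(b) Attia, Schliserman, Sherman and Koren [9] prove last-iterate bounds for stochastic gradient descent on smooth convex losses with a common minimizer. These cover random exact projections on one processor, with residual $O(k^{-1/4})$. Proposition 2 is a network counterpart, and Theorem 1 shows that it does not extend to Polyak steps.

(c) Wu, Yin, Dai and Wang [10] obtain a last-iterate objective error $O(\ln k/\sqrt k)$ for a decentralized sub-gradient method with prescribed diminishing steps. There, as in [1], the network does not affect the exponent. We know of no earlier graph-dependent exponent for iteration (1).

## VI. Application Example: Cycles

Let $P$ be the cyclic shift on $m\ge2$ nodes. The matrix $I-P$ is normal with eigenvalues $1-e^{2\pi\mathrm il/m}$. Hence both $P$ and $(I+P)/2$ have $\kappa=\cot(\pi/m)$.

No graph on $m$ nodes has a larger sector constant. This follows from a standard cycle decomposition, cf. [12]. Indeed,
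$$\langle Ly,y\rangle=\sum_{j,i}\pi_ja_{ji}(y_j-y_i)\bar y_j,$$
and the circulation $\pi_ja_{ji}$ is a non-negative combination of simple cycles of length at most $m$. Each cycle contributes a complex number $z$ with $|\operatorname{Im}z|\le\cot(\pi/m)\operatorname{Re}z$. Since $\alpha_J$ decreases with $K$, Theorems 1 and 2 give the following.

**Corollary 2 (Worst network).** Let $\sigma=1$ and $\zeta^k=O(1/k)$. Among irreducible row-stochastic $m\times m$ matrices with $a\ge1/2$,
$$\inf_A\alpha^*(A)=(1+o(1))\frac{\ln(2/\beta)}{2\ln m}\qquad(m\to\infty),$$
and the directed cycle $(I+P)/2$ attains this value asymptotically.

This cycle is doubly stochastic, so the loss is not caused by unbalanced weights. For feasibility problems with $\beta=\sigma=1$ and self-weights $1/2$, the results compare as follows.

| Cycle | Local step | Output | Exponent |
|---|---|---|---|
| directed | Polyak | running average | at least $1/2$ |
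| undirected | Polyak | last iterate | at least $1/4$ |
| directed | exact projection | last iterate | at least $1/4$ |
| directed | Polyak | last iterate | $(1+o(1))/(2\log_2m)$ |

Theorem 1 needs no self-loops, so it also applies to $A=P$. In that case each state travels around the cycle and follows the cyclic sub-gradient projection method of Censor and Lent [14]. With $m$ constraints and unit-norm sub-gradients, that method therefore has last-iterate exponent at most $(1+o(1))\ln(2/\beta)/(2\ln m)$. Drawing the same constraints at random gives an exponent of at least $(2-\beta)/4$ for every $m$, by Proposition 1 with one node.

## VII. Conclusion

The guarantees of [1] for directed graphs cannot be improved to a last-iterate rate that is uniform over instances and has a graph-independent exponent. With unit-norm sub-gradients, self-weights bounded below and stepsizes $O(1/k)$, the best exponent is asymptotic to $\ln(2/\beta)/(2\ln\kappa)$. For feasibility problems, returning the running average avoids this loss. The exact exponent for a given $\kappa$ remains open, as does the leading constant for $\sigma<1$ or for more slowly decreasing stepsizes.

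## References

[1] K. You, R. Tempo, and P. Xie, "Distributed algorithms for robust convex optimization via the scenario approach," arXiv:1607.05507.

[2] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[3] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[4] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, 2011.

[5] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[7] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.

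[8] M. Zamani and F. Glineur, "Exact convergence rate of the subgradient method by using Polyak step size," arXiv:2407.15195.

[9] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[10] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[11] Z.-M. Ma and M. Röckner, *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*, Springer, 1992.

[12] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[14] Y. Censor and A. Lent, "Cyclic subgradient projections," *Math. Program.*, vol. 24, 1982.
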